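# Monotone Formulas Without Games in First-Order Game Logic and Modal μ-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order game logic and the first-order modal μ-calculus define the same sets of states. This paper asks whether every formula that is monotone in a postcondition $X$ is equivalent to $\langle\gamma\rangle X$ for some game $\gamma$. Over the natural numbers the answer is no. Equivalently, Lyndon's positivity theorem fails for least fixpoint logic over arithmetic.

Over the reals, a monotone formula of first-order real arithmetic with one extra predicate is constructed. If $2^{\aleph_0}$ is regular, it is equivalent to no hybrid game and to no positive formula of the differential μ-calculus. Without that assumption, no such equivalence is derivable in any finitary calculus whose soundness is provable in ZFC.

## 1 Introduction

A game $\gamma$ denotes a monotone operation: it sends a postcondition $X$ to the region $\langle\gamma\rangle X$ from which Angel can force $X$. A formula with a free propositional variable $X$ also denotes an operation on postconditions. That operation can be monotone even when $X$ occurs negated.

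Abou El Wafa and Platzer [1] prove that first-order game logic and the first-order modal μ-calculus are equi-expressive. They then eliminate modalities in two ways, by an equivalent *formula* [1, §5.4] or by an equivalent *game* [1, App. B.2]. They point out that evolution domain constraints admit both [1, §6.3]. This raises the question whether the first kind of elimination always yields the second. Is every definable monotone operation the winning region of a game?

The answer is yes for operations that distribute over unions, as the diamond modalities of transitions do. Over the natural numbers it is also yes for all $\Sigma^1_1$ and $\Pi^1_1$ operations. This paper shows that it is no in general.

The first counterexample is over the natural numbers (Theorem 5.4). It says that a tree has height at least $\alpha_0$, for a particular countable ordinal $\alpha_0$. The μ-calculus can express this, but no game can, however deeply its repetitions alternate. The reason is that positivity makes certain winning regions upward closed in a well-quasi-order, which reduces alternating fixpoints to successive inductions.

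The second counterexample is over the reals and needs neither fixpoints nor differential equations (Theorem 6.5). If $2^{\aleph_0}$ is regular, as it is under the continuum hypothesis or Martin's axiom, no hybrid game expresses it. Neither does any Borel game with continuum many positions. The unprovability of an equivalence follows without the assumption (Corollary 6.6). Whether an equivalence can be *true* when $2^{\aleph_0}$ is singular is not settled here.

Both proofs let the players build the postcondition during the play and then extract a single postcondition from a winning strategy.

## 2 Preliminaries

This section collects the known results that are used. The metatheory is ZFC.

*Games.* Infinite two-player games on an arbitrary set of positions are determined if their winning set is Borel in the product of the discrete topologies (Martin; see [14, §20]). In a *parity game*, positions have priorities $0,\dots,d$, and Angel wins iff the least priority seen infinitely often is even. Let $F(U_0,\dots,U_d)$ be the set of positions $p$ from which Angel can force the next position into $U_j$, where $j$ is the priority of $p$. Her winning region is $\nu U_0.\mu U_1.\cdots F(U_0,\dots,U_d)$ [6, 10].

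*Fixpoint logics.* Every formula of inflationary fixpoint logic IFP is equivalent, on all structures, to a formula of least fixpoint logic LFP (Kreutzer [15]).

*Higher recursion* [5, 23]. Over arithmetic, every $\Pi^1_1$ relation is LFP-definable, with its set arguments as predicates (Kleene). For $Z\subseteq\mathbb N$, the least ordinal $\omega_1^Z$ not recursive in $Z$ is admissible. It strictly increases when $Z$ is replaced by its hyperjump. For a $\Sigma_1$ formula $\sigma$, the set of $Z$ with $L_{\omega_1^Z}[Z]\vDash\sigma(Z)$ is $\Pi^1_1$ (Spector–Gandy).

*Inductions.* A set of *rules* $(U,p)$ generates the least set $Z$ that contains $p$ whenever $U\subseteq Z$. Its stage function $\rho$ assigns ordinals so that each $p\in Z$ has a rule $(U,p)$ with $U\subseteq Z$ and $\rho(q)<\rho(p)$ for all $q\in U$. If the set of rules belongs to an admissible $L_\delta$, then $Z$ and $\rho$ are $\Sigma_1$-definable over $L_\delta$ (Gandy; see [5, Ch. VI]).

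**Lemma 2.1 (Hulls).** *Let $\lambda$ be a limit of admissible ordinals, let $N=L_\lambda$, and suppose $\alpha<\lambda$ is the least ordinal uncountable in $N$.*

1. *If $Z$ is countable in $N$, then for all large enough limit $\delta<\lambda$ there is $Y\prec L_\delta$ with $Z\subseteq Y$ whose transitive collapse is some $L_{\delta'}$ with $\delta'<\alpha$.*
2. *If $z\in N$ and $z\subseteq L_\xi$ with $\xi<\alpha$, then $z\in L_\alpha$.*
3. *Every subset of $\alpha$ that is countable in $N$ is bounded in $\alpha$.*

*Proof.* For 1, take the Skolem hull of $Z$ in $L_\delta$. An enumeration of the hull and its collapse belong to $N$ by admissibility, and Gödel's condensation lemma applies. For 2, apply 1 to $L_\xi\cup\{z\}$. The collapse fixes $z$. By 2, every nonzero $\xi<\alpha$ has an enumeration in $L_\alpha$. Using the least such enumerations, a countable cofinal subset would make $\alpha$ countable in $N$. This gives 3. ∎

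## 3 Formulas, Games and Postconditions

The syntax and semantics are those of [1]. Two structures are considered. The structure $\mathfrak N$ is $(\mathbb N,0,1,+,\cdot,<)$ with deterministic and nondeterministic assignments. The structure $\mathfrak R$ is the ordered real field with these assignments and differential equations. Over $\mathfrak R$ the two logics are differential game logic [21] and the differential μ-calculus. Over both structures they have the expressive power of LFP [1, §3.3, §6.6].

### 3.1 Playable Formulas

Fix an object variable $x$ and a propositional variable $X$. A subset $D$ of the domain determines the valuation $\Omega_D(X)=\{\omega:\omega(x)\in D\}$. Write $X(\theta)$ for $\langle x:=\theta\rangle X$, which expresses $\theta\in D$. In this way LFP formulas with a predicate for $D$ become μ-calculus formulas in $X$ and its complement $\overline X$.

**Definition 3.1.** Let $\varphi$ have no free propositional variables besides $X$ and $\overline X$. Two such formulas are *equivalent* if they agree under every $\Omega_D$. The formula $\varphi$ is

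- *monotone* if $D\subseteq E$ implies $\Omega_D[\![\varphi]\!]\subseteq\Omega_E[\![\varphi]\!]$,
- *positive* if it is a μ-calculus formula not mentioning $\overline X$,
- *playable* if it is equivalent to $\langle\gamma\rangle X$ for a game $\gamma$ without propositional variables.

Restricting to the valuations $\Omega_D$ only strengthens non-playability. A monotone formula can also be made monotone for all valuations, by resetting its object variables other than $x$ to $0$ just before each occurrence of $X$ or $\overline X$. From a given initial state, all occurrences then consult the same set $D$.

**Proposition 3.2 (Positivity).** *A formula is playable iff it is equivalent to a positive formula.*

*Proof.* The embedding $\sharp$ of [1, Prop. 4.1] sends $\langle\gamma\rangle X$ to a positive formula, because its clause for duality complements $X$ twice.

Conversely, let $\varphi$ be positive and let $\vartheta$ be the zero dictionary. Assignments to the control variable do not affect membership in $\Omega_D(X)$. Hence [1, Lem. 4.2, Prop. 4.4] show that $\varphi$ is equivalent to $\langle\varphi^{\vartheta[X]}\rangle X$. ∎

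The next two observations follow from standard results and show where counterexamples must be sought.

**Proposition 3.3 (Playable cases).** *A formula that preserves arbitrary unions in $D$ is playable. Over $\mathfrak N$, so is every monotone formula whose truth is a $\Sigma^1_1$ or $\Pi^1_1$ property of $D$ and the object variables.*

*Proof.* In the first case $\varphi$ is equivalent to $\exists y\,(X(y)\land\varphi')$, where $y$ is fresh and $\varphi'$ results from substituting $x=y$ for $X$.

In the $\Sigma^1_1$ case, $\varphi$ holds of $D$ iff it holds of some $E\subseteq D$. By Kleene's normal form this says $\exists E\subseteq D\,\exists f\,\forall n\;R(\chi_E{\restriction}n,f{\restriction}n)$ with $R$ recursive. Starting from empty sequences $s,u$, it is expressed by
$$\nu Y.\big(R(s,u)\land\forall i\,(s_i=1\to X(i))\land\exists b{\le}1\,\exists m\,\langle s:=s^\frown b\rangle\langle u:=u^\frown m\rangle Y\big).$$
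For a $\Pi^1_1$ formula, apply this to $D\mapsto\lnot\varphi(\mathbb N\setminus D)$ and dualize the game. ∎

**Proposition 3.4 (Elimination from formulas).** *Let $\varphi$ be monotone for all valuations. Add an atomic game $g$ such that $\langle g\rangle X$ means $\varphi$. Then every formula of the extended game logic without propositional variables is equivalent to one without $g$.*

*Proof.* Only finitely many object variables are involved, so the sets of states that arise are relations of a fixed arity. The transitions and $g$ are LFP-definable operations on these relations. Each repetition is the least fixpoint of a monotone operator and therefore also its inflationary fixpoint. So the formula is IFP-definable, and Kreutzer's theorem applies. ∎

A monotone formula that is not playable thus gives a modality that can be removed from every such formula but equals no game.

### 3.2 Arenas

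An *arena* $\mathcal A$ over a set $I$ is a game graph with an initial position, in which Angel and Demon alternate and every position has a successor. Some positions are *exits*, labeled by elements of $I$. All successors of an exit are exits with the same label. A Borel set specifies which plays that avoid the exits are won by Angel. In a *parity arena* this set is given by a parity condition.

For $D\subseteq I$, the game $\mathcal A[D]$ awards a play that reaches an exit labeled $t$ to Angel iff $t\in D$.

**Lemma 3.5 (Evaluation).** *For a playable $\varphi$ and a state $\omega$ there is a parity arena $\mathcal A$ such that, for all $D$, Angel wins $\mathcal A[D]$ iff $\omega\in\Omega_D[\![\varphi]\!]$. Over $\mathfrak N$ it is recursive. Over $\mathfrak R$ it has at most $2^{\aleph_0}$ positions.*

*Proof.* Take the usual evaluation game [6] of an equivalent positive formula. A position consists of a subformula and values for $x$ and the finitely many other variables in the formula. Positions at $X$ become exits labeled by the value of $x$. Dummy positions and loops ensure alternation and remove dead ends. ∎

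## 4 Building Postconditions During Play

This section proves the lemma shared by both lower bounds.

A *scheme* $\mathcal C$ consists of a set of *conditions*, an initial condition $c_0$, and for each player a reflexive relation of *legal extension*. It also has a relation "$c$ *affirms* $t$", for $t\in I$, that is preserved by legal extensions.

The game $\mathcal A\otimes\mathcal C$ has positions $(v,c)$ and starts from the initial position and $c_0$. The owner of $v$ chooses a successor of $v$ and a legal extension of $c$. A play that reaches an exit labeled $t$ is won by Angel iff one of its conditions affirms $t$. Other plays are decided as in $\mathcal A$.

This game is Borel and hence determined. If $\mathcal A$ is a parity arena, it is a parity game: an exit gets priority $0$ if its label is affirmed and $1$ otherwise.

**Definition 4.1.** Let $\kappa$ be an infinite cardinal. A *$\kappa$-tracking* for a player $\pi$ is a partial order $H$ with least element $h_0$, together with an upward preserved relation "$h$ *fits* $c$", such that:

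1. Increasing sequences in $H$ of length less than $\kappa$ have upper bounds.
2. If $h$ fits $c$, the opponent has a legal extension $c[h]$ of $c$ such that every legal extension of $c[h]$ by $\pi$ is fitted by some $h'\ge h$.
3. The element $h_0$ fits $c_0$, and $c_0[h_0]=c_0$.

**Lemma 4.2 (Diagonalization).** *Suppose $\mathcal A$ has at most $\kappa$ positions, and $\pi$ wins $\mathcal A\otimes\mathcal C$ and has a $\kappa$-tracking $H$. Let a cofinal set $E_v\subseteq H$ be given for each position $v$, along with at most $\kappa$ further cofinal sets.*

*Then there are a chain $\Gamma\subseteq H$ meeting the further sets and a strategy for $\pi$ in $\mathcal A$ with the following property. Every play following the strategy is the first component of a play of $\mathcal A\otimes\mathcal C$ won by $\pi$ in which*

- *(a) each condition chosen by $\pi$ is fitted by a member of $\Gamma$, and*
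- *(b) each move of the opponent from $(v,c)$ leads to some $(v',c[h])$ with $h\in\Gamma\cap E_{v'}$.*

*Proof.* Fix a winning strategy $\sigma$. List the finite paths from the initial position of $\mathcal A$ that end with a move of the opponent. Use order type at most $\kappa$ and put each path after its prefixes.

The chain and the strategy are built in $\kappa$ steps. Each path that follows the strategy and leaves the opponent to move receives a *lift*. This is a history following $\sigma$, with that path as first component, whose last condition is fitted by a member of $\Gamma$.

Start with $\Gamma=\{h_0\}$. If $\pi$ moves first, copy the first move of $\sigma$ and add an element fitting its condition, which exists by 2 and 3.

At step $i$ the chain built so far has an upper bound by 1. Suppose the $i$-th path exists and follows the strategy defined so far. Let $v'$ be its last position, and let the lift of the path without $v'$ end in $(v,c)$. Choose $h\in E_{v'}$ above the chain. Then $h$ fits $c$. Extend the lift by the opponent's move $(v',c[h])$ and by the answer $(v'',c'')$ of $\sigma$. Let the new strategy answer $v''$, and add to $\Gamma$ both $h$ and some $h'\ge h$ fitting $c''$.

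In every case, end step $i$ by adding a member of the $i$-th further cofinal set above the chain, if there is such a set.

Along a play following the strategy the lifts extend one another. Their union follows $\sigma$ and satisfies (a) and (b). ∎

Where $E_v$ is not specified below, it is $H$.

## 5 A Counterexample over Arithmetic

### 5.1 A Height Threshold

Identify natural numbers recursively with finite sequences of natural numbers, called *nodes*. For $D\subseteq\mathbb N$, let $T(D)$ be the tree of nodes all of whose nonempty prefixes lie in $D$. The *height* of a tree is the ordinal rank of its root, or $\infty$ if the tree is ill-founded. The height of $T(D)$ is monotone in $D$.

Let $\lambda_0$ be the least limit of admissible ordinals such that some ordinal is uncountable in $N=L_{\lambda_0}$. Let $\alpha_0$ be the least ordinal uncountable in $N$. Both exist and are countable, as is seen by collapsing a countable elementary submodel of $L_{\aleph_2}$.

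**Lemma 5.1 (Definability).** *There is a μ-calculus formula $\Psi$ that holds in $\mathfrak N$ under $\Omega_D$ iff $T(D)$ has height at least $\alpha_0$.*

*Proof.* Let $D_0=D$, let $D_{n+1}$ be the hyperjump of $D_n$, and let $Z=\bigoplus_nD_n$. The hyperjump is LFP-definable. So $Z$ is IFP-definable from $D$: stage $n$ adds column $n$, with a marker that allows the next stage to compute column $n+1$.

Let $\sigma(Z)$ be the $\Sigma_1$ statement that there are ordinals $\alpha<\lambda$ such that

- $\lambda$ is a limit of admissible ordinals and $\alpha$ is uncountable in $L_\lambda$, and
- the rank function of $T(D)$ exists and has value at least $\alpha$ at the root.

Let $\Psi$ say that $T(D)$ is ill-founded or $L_{\omega_1^Z}[Z]\vDash\sigma(Z)$. This is LFP-definable by the theorems of Kleene, Spector–Gandy and Kreutzer.

Any witnesses for $\sigma$ satisfy $\lambda\ge\lambda_0$, and hence $\alpha\ge\alpha_0$. So $\Psi$ implies that the height is at least $\alpha_0$.

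Conversely, let $T(D)$ be well-founded of height at least $\alpha_0$. Then $\alpha_0<\omega_1^D$, and $\lambda=\sup_n\omega_1^{D_n}$ is a limit of admissible ordinals above $\alpha_0$. Minimality of $\lambda_0$ gives $\lambda_0\le\lambda$. Moreover $\lambda<\omega_1^Z$, since $Z$ computes, uniformly in $n$, a well-order of length at least $\omega_1^{D_n}$. Thus $\alpha_0$ and $\lambda_0$ witness $\sigma$. ∎

### 5.2 Games with Ordinal Labels

Fix a recursive parity arena $\mathcal A$ over $\mathbb N$. For an ordinal $\alpha$ define a scheme $\mathcal C_\alpha$ as follows.

A condition is a triple $(T,B,g)$. Here $T$ is a finite tree, $B$ is a finite set of *banned* nodes disjoint from $T$, and $g$ labels the non-root nodes of $T$ by arbitrary ordinals below $\alpha$. Initially $T$ contains only the root and $B$ is empty. A condition affirms exactly the nodes in $T$.

Demon extends a condition by enlarging $B$. Angel extends it by enlarging $T$ and $g$. She must give each new node a smaller label than its parent, unless the parent is the root. Let $\mathcal G_\alpha=\mathcal A\otimes\mathcal C_\alpha$.

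**Lemma 5.2 (Trees).** *Let $\alpha$ be countable.*

1. *If Angel wins $\mathcal G_\alpha$, she wins $\mathcal A[D]$ for some tree $D$ of height at most $\alpha$.*
2. *If Demon wins $\mathcal G_\alpha$, he wins $\mathcal A[D]$ for some tree $D$ of height $\alpha$.*

*Proof.* Use Lemma 4.2 with $\kappa=\aleph_0$. Let $H$ consist of the conditions $h=(T_h,B_h,g_h)$ whose labels decrease along edges, ordered by componentwise inclusion. In both parts $D=\bigcup_{h\in\Gamma}T_h$. Its labels show that it has height at most $\alpha$.

*Case: Angel wins.* Let $h$ fit $c=(T,B,g)$ iff $g\subseteq g_h$, and put
$$c[h]=(T,\;B\cup B_h\cup(T_h\setminus T),\;g).$$
If Angel extends this to a tree $T'$ with labels $g'$, her new nodes avoid $T_h\cup B_h$. So $(T_h\cup T',B_h,g_h\cup g')$ belongs to $H$ and fits her extension. This is a tracking.

If the resulting strategy reaches an exit labeled $t$, the lifted play affirms $t$ from some point on. By (a), $t\in D$. Plays that avoid the exits are won as in $\mathcal G_\alpha$.

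*Case: Demon wins.* Let $h$ fit $c=(T,B,g)$ iff $h$ contains $c$ componentwise, and put $c[h]=(T_h,B,g_h)$. An extension $(T_h,B',g_h)$ by Demon is fitted by $(T_h,B_h\cup B',g_h)$. This is a tracking.

For an exit $v$ labeled $t$, let $E_v$ require $t\in T_h\cup B_h$. For each node $t$ and each $\xi<\alpha$, take a further cofinal set that requires the following: either $t\in B_h$, or $t\in T_h$ and, if $t$ is the root or has a label above $\xi$, it has a child labeled $\xi$. These sets ensure that each label equals the rank of its node and that $D$ has height $\alpha$.

If the resulting strategy reaches an exit labeled $t$, then by (b) the lifted play contains some $c[h]$ with $h\in\Gamma$ and $t\in T_h\cup B_h$. Demon wins that play, so $t$ is not affirmed. Hence $t\in B_h$ and $t\notin D$. ∎

### 5.3 Reflection

The model $N$ is not assumed to be closed under alternating fixpoints. The next proof shows that it nevertheless computes those of $\mathcal G_{\alpha_0}$.

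**Lemma 5.3 (Reflection).** *If Angel wins $\mathcal G_{\alpha_0}$, she wins $\mathcal G_\alpha$ for some $\alpha<\alpha_0$.*

*Proof.* Let $P_\alpha$ be the set of positions of $\mathcal G_\alpha$, and let $F_{d+1}=F$ be its one-step operator from Section 2. For $j\le d$ and $\bar U=(U_0,\dots,U_{j-1})$, let $F_j(\bar U)$ be the greatest fixpoint of $F_{j+1}(\bar U,\cdot)$ if $j$ is even, and the least if $j$ is odd. Then $F_0$ is Angel's winning region.

*Step 1: Certificates.* A *certificate for $\alpha$* consists of a set $K$ of subsets of $P_\alpha$, functions $G_j:K^j\to K$ for $j\le d+1$, and ordinal-valued functions $\rho_{j,\bar U}$. The function $G_{d+1}$ must agree with $F$. For $j\le d$ and $\bar U\in K^j$, writing $V=G_j(\bar U)$ and $\rho=\rho_{j,\bar U}$, the following must hold.

- $G_{j+1}(\bar U,V)=V$.
- If $j$ is odd, each $p\in V$ lies in $G_{j+1}(\bar U,U)$ for some $U\in K$ such that all $q\in U$ satisfy $q\in V$ and $\rho(q)<\rho(p)$.
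- If $j$ is even, each position $p\notin V$ lies outside $G_{j+1}(\bar U,U)$ for some $U\in K$ such that all positions $q\notin U$ satisfy $q\notin V$ and $\rho(q)<\rho(p)$.

In every certificate, $G_j$ agrees with $F_j$ on $K^j$. This follows by downward induction on $j$. The first clause makes $V$ a fixpoint of $F_{j+1}(\bar U,\cdot)$. For odd $j$, induction on $\rho$ puts each $p\in V$ into every fixpoint. For even $j$, it excludes each $p\notin V$ from every fixpoint.

*Step 2: The upward closed sets in $N$ form a set in $N$.* Now let $\alpha=\alpha_0$. Call $(v,T,B)$ the *shape* of the position $(v,(T,B,g))$. Write $p\le q$ if $p$ and $q$ have the same shape and each label in $p$ is at most the corresponding label in $q$.

Owners and priorities depend only on shapes. If $p\le q$, any move of Angel from $p$ is also legal from $q$, with the same new labels. Demon has the same options at $p$ and $q$. Corresponding moves preserve $\le$. Therefore $F$ maps upward closed arguments to an upward closed set.

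Let $K$ be the collection of upward closed sets of positions that belong to $N$. Each $U\in K$ is the upward closure of its set $\min U\in N$ of minimal elements. A finite product of well-orders has no infinite antichain, so $\min U$ has finitely many elements of each shape. Listing these by the code of their shape and then lexicographically shows that $\min U$ is countable in $N$.

By Lemma 2.1 the labels in $\min U$ are bounded below $\alpha_0$, and then $\min U\in L_{\alpha_0}$. So $K$ consists exactly of the upward closures of the sets of positions in $L_{\alpha_0}$. Hence $K\in N$.

*Step 3: $N$ contains a certificate for $\alpha_0$.* The restriction $G_{d+1}$ of $F$ to $K^{d+1}$ takes values in $K$ and belongs to $N$ by $\Delta_0$-separation. Suppose the certificate has been constructed in $N$ down to $G_{j+1}$. By the argument of Step 1, $G_{j+1}$ agrees with $F_{j+1}$, so it is monotone.

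For odd $j$, take the rules
$$\big(\{\bar U\}\times U,\;(\bar U,p)\big)\qquad\text{for }\bar U\in K^j,\ U\in K,\ p\in G_{j+1}(\bar U,U).$$
They form a set in $N$. By Gandy's theorem, the generated set $Z$ and its stage function belong to $N$. The section $V=\{p:(\bar U,p)\in Z\}$ satisfies
$$V=\bigcup\{G_{j+1}(\bar U,U):U\in K,\ U\subseteq V\}.$$
So $V$ is upward closed, and therefore $V\in K$. By monotonicity the union equals $G_{j+1}(\bar U,V)$. Put $G_j(\bar U)=V$ and use the stages for $\rho_{j,\bar U}$.

For even $j$, use the rules $\big(\{\bar U\}\times(P_{\alpha_0}\setminus U),(\bar U,p)\big)$ for positions $p\notin G_{j+1}(\bar U,U)$. The complement $V$ of a section satisfies
$$V=\bigcap\{G_{j+1}(\bar U,U):U\in K,\ U\supseteq V\}.$$
Again $V\in K$ and $V=G_{j+1}(\bar U,V)$, and the stages supply $\rho_{j,\bar U}$.

*Step 4: Collapse.* Since Angel wins $\mathcal G_{\alpha_0}$, the initial position lies in $G_0$. By Lemma 2.1, take a hull containing $\alpha_0$, the arena $\mathcal A$, the game $\mathcal G_{\alpha_0}$ and the certificate, with collapse $L_{\delta'}$ for some $\delta'<\alpha_0$.

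The collapse fixes the recursive arena and the initial position, and sends $\alpha_0$ to some $\alpha<\alpha_0$. The definition of $\mathcal G_\alpha$ is absolute for limit levels of $L$, and the clauses for a certificate use only bounded quantifiers. So the image is a certificate for $\alpha$ whose $G_0$ contains the initial position. By Step 1, Angel wins $\mathcal G_\alpha$. ∎

**Theorem 5.4 (Arithmetic).** *Over $\mathfrak N$, the formula $\Psi$ is monotone but not playable. It is equivalent to no positive formula of the first-order modal μ-calculus.*

*Proof.* Monotonicity follows from Lemma 5.1. Suppose $\Psi$ is playable and take its arena from Lemma 3.5.

Angel wins $\mathcal A[D]$ for every tree $D$ of height $\alpha_0$. By Lemma 5.2, Demon does not win $\mathcal G_{\alpha_0}$, so Angel does. By Lemma 5.3 she wins $\mathcal G_\alpha$ for some $\alpha<\alpha_0$. By Lemma 5.2 she then wins $\mathcal A[D]$ for a tree of height less than $\alpha_0$, where $\Psi$ is false. This is a contradiction. The last claim follows by Proposition 3.2. ∎

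## 6 A Counterexample for Hybrid Games

Over $\mathfrak N$, every monotone first-order formula is playable by Proposition 3.3. This section gives a first-order counterexample over $\mathfrak R$, assuming that $2^{\aleph_0}$ is regular. The assumption enters only in Section 6.3.

### 6.1 Values and Germs

Let $\Lambda=[0,1]^{\mathbb N}$ with the lexicographic order and its order topology. Write $\mathbf 0,\mathbf 1$ for its endpoints.

**Lemma 6.1.** *The order $\Lambda$ is complete, its intervals are connected, and it is first countable. Every nondegenerate interval contains $2^{\aleph_0}$ disjoint nondegenerate closed intervals.*

*Proof.* Suprema are computed one coordinate at a time. Suppose $a<b$ first differ at coordinate $n$. Each real $r$ with $a_n<r<b_n$ gives a closed interval between them, consisting of the sequences that begin with $a_0,\dots,a_{n-1},r$. This proves the last claim and density. Intervals of a complete dense order are connected.

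In a monotone sequence of length $\aleph_1$, the coordinates become constant one after another, so the sequence is eventually constant. Hence the points below any $a$ have a countable cofinal subset, and dually above $a$. This gives first countability. ∎

Consider two kinds of *claims* about a function $f:\Lambda\to\mathbb Z$.

- A *value claim* $(a,m)$ asserts $f(a)=m$.
- A *germ claim* $(\bar a,a,\bar k)$ consists of a sequence of points $a_n$ converging to $a$ and a sequence of integers $k_n$. It asserts $f(a_n)-f(a)=k_n$ for almost all $n$.

The *support* of a claim is the countable set of points that it mentions. Let $\mathrm{Th}(f)$ be the set of claims true of $f$.

A set $S$ of claims is *crowded* if it contains two value claims $(a,m),(a,m')$ with $|m-m'|\ge2$, or two germ claims $(\bar a,a,\bar k),(\bar a,a,\bar k')$ with $k_n\ne k'_n$ infinitely often. It is *good* if it is crowded or includes $\mathrm{Th}(f)$ for some $f$. Supersets of good sets are good.

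Let the *twist* $\mathrm{Tw}(f)$ consist of the germ claims true of $f$, the claims $(a,f(a))$ for $a\ne\mathbf 1$, and the claims $(a,f(a)+1)$ for $a\ne\mathbf 0$.

**Lemma 6.2 (Twist).** *No set $\mathrm{Tw}(f)$ is good.*

*Proof.* It is not crowded. Suppose $\mathrm{Th}(f')\subseteq\mathrm{Tw}(f)$. By the value claims, $f'-f$ takes values in $\{0,1\}$, with value $0$ at $\mathbf 0$ and $1$ at $\mathbf 1$. By the germ claims it is sequentially continuous, hence continuous. This contradicts connectedness. ∎

### 6.2 First-Order Definability

Sequences of reals can be coded by single reals definably in $(\mathbb R,+,\cdot,<,\mathbb N)$, by interleaving digits. Fix a definable surjection $\mathrm{cl}$ from $\mathbb R$ onto the claims. The next lemma removes the quantifier over functions from the definition of goodness.

**Lemma 6.3 (Decoding).** *Goodness of $S$ is first-order definable in $(\mathbb R,+,\cdot,<,\mathbb N)$ with a predicate for $S$.*

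*Proof.* Crowdedness is first-order. Suppose $S$ is not crowded. If some point has no value claim in $S$, then $S$ is not good. Otherwise let $\ell(a)$ be the least $m$ with $(a,m)\in S$.

For $i\in\{0,1\}$, call $b$ an *$i$-anchor* if $S$ contains a germ claim $(\bar a,b,\bar k)$ with
$$k_n=(\ell(a_n)+1-i)-(\ell(b)+i)\quad\text{for all }n.$$
Let $E^*$ consist of the $1$-anchors together with those non-anchors $a$ for which there are

- an $i$-anchor $b$, for some $i$, with no anchor strictly between $a$ and $b$, and
- a claim $(\bar a,b,\bar k)\in S$ with all $a_n$ strictly between $a$ and $b$ and $k_n=(\ell(a_n)+1)-(\ell(b)+i)$.

Suppose $\mathrm{Th}(f)\subseteq S$. Since $S$ is not crowded, $f=\ell+\chi_E$ for some $E\subseteq\Lambda$, and the germ claims in $S$ are exactly those true of $f$. So $b$ is an $i$-anchor iff $\chi_E(b)=i$ and $b$ is the limit of a sequence on which $\chi_E$ equals $1-i$. By first countability, the anchors form the boundary of $E$. If there are none, then $E$ is $\emptyset$ or $\Lambda$.

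If there are anchors, then $E=E^*$. Indeed, the two sets agree on anchors. Let $a$ be any other point. The boundary is closed and $\Lambda$ is complete, so some anchor $b$ has no anchor strictly between itself and $a$. For every such $b$, connectedness makes $\chi_E$ constant from $a$ up to, but excluding, $b$. There are sequences strictly between $a$ and $b$ that converge to $b$. For each of them, the claim in the definition of $E^*$ is true iff that constant is $1$. Thus $a\in E^*$ iff $a\in E$.

Consequently $S$ is good iff $\mathrm{Th}(\ell+\chi_E)\subseteq S$ for one of the three definable sets $E=\emptyset,\Lambda,E^*$. All quantifiers in this statement range over objects coded by reals. ∎

The predicate $\mathbb N$ can be supplied by the postcondition. Fix a semialgebraic bijection $\iota:\mathbb R\to(0,1)$ defined without parameters. For $D\subseteq\mathbb R$ and $k=0,1,2$, put $D_k=\{r:k+\iota(r)\in D\}$. Let $\Phi$ express
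$$D_0\cap D_1\ne\emptyset\quad\text{or}\quad\big(D_0=\mathbb N,\ \ D_0\cup D_1=\mathbb R,\ \text{ and }\mathrm{cl}[D_2]\text{ is good}\big).$$

The equation $D_0=\mathbb N$ is first-order. It says that $0$ is the only member of $D_0$ below $1$, and that $r\in D_0\leftrightarrow r+1\in D_0$ for all $r\ge0$. Goodness is expressed by Lemma 6.3 with $D_0$ in place of $\mathbb N$. So $\Phi$ is a first-order formula of ordered fields with the single extra predicate $X$.

The formula $\Phi$ is monotone. Its first disjunct clearly is. Suppose the second holds for $D$ and the first fails for $D'\supseteq D$. Then $D'_0\subseteq\mathbb R\setminus D_1\subseteq D_0$, so $D'_0=\mathbb N$, and the second disjunct holds for $D'$.

### 6.3 Non-Playability

The players will build a function while keeping an interval unexplored. The jump that distinguishes $\mathrm{Tw}(f)$ from a good set stays hidden in that interval.

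**Proposition 6.4 (Inseparability).** *Assume $2^{\aleph_0}$ is regular. Let $\mathcal A$ be an arena over the claims with at most $2^{\aleph_0}$ positions. Then there is an $f$ such that Angel wins $\mathcal A[\mathrm{Tw}(f)]$ or Demon wins $\mathcal A[\mathrm{Th}(f)]$.*

*Proof.* Let $\kappa=2^{\aleph_0}$. Let $H$ be the set of partial functions from $\Lambda$ to $\mathbb Z$ of size less than $\kappa$, ordered by inclusion. By regularity, increasing sequences of length less than $\kappa$ have upper bounds.

A condition is a pair $(p,J)$, where $p\in H$ and $J$ is a nondegenerate closed interval disjoint from $\operatorname{dom}p\cup\{\mathbf 0,\mathbf 1\}$. Initially $p$ is empty. Either player may enlarge $p$ and shrink $J$. A condition affirms a claim if $p$ is defined on its support and makes it true. Call this scheme $\mathcal C$.

Let $s_J$ be $0$ to the left of $J$ and $1$ to its right. It is locally constant on $\Lambda\setminus J$, and $s_{J'}$ extends $s_J$ when $J'\subseteq J$. For $h\in H$, Lemma 6.1 provides a nondegenerate closed interval $J_h\subseteq J$ disjoint from $\operatorname{dom}h$. Take $J_\emptyset=J$.

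The game $\mathcal A\otimes\mathcal C$ is determined. In both cases below, apply Lemma 4.2 with the further cofinal sets $\{h:a\in\operatorname{dom}h\}$ for $a\in\Lambda$. Then $f=\bigcup\Gamma$ is total. Only plays that reach an exit need checking.

*Case: Angel wins.* Let $h$ fit $c=(p,J)$ iff $p-s_J\subseteq h$. Put $c[h]=(h+s_{J_h},J_h)$, which extends $c$. Any further extension $(p',J')$ is fitted by $p'-s_{J'}\supseteq h$. So this is a tracking.

Suppose the resulting strategy reaches an exit labeled $t$. By (a), $t$ is affirmed by some $(p,J)$ with $p-s_J\subseteq f$. Thus the support of $t$ avoids $J$, and $t$ is true of $f+s_J$.

- If $t$ is a germ claim, it is also true of $f$, because $s_J$ is locally constant.
- If $t$ is a value claim, it is $(a,f(a)+s_J(a))$ for some $a$, where $s_J(\mathbf 0)=0$ and $s_J(\mathbf 1)=1$.

Either way $t\in\mathrm{Tw}(f)$. So Angel wins $\mathcal A[\mathrm{Tw}(f)]$.

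*Case: Demon wins.* Let $h$ fit $c=(p,J)$ iff $p\subseteq h$, and put $c[h]=(h,J_h)$. Any further extension $(p',J')$ is fitted by $p'$, so this is a tracking. For an exit $v$ labeled $t$, let $E_v$ require that $h$ be defined on the support of $t$.

Suppose the resulting strategy reaches an exit labeled $t$. By (b), the lifted play contains a condition $(h,J_h)$ with $h\subseteq f$ defined on the support of $t$. Demon wins that play, so this condition does not affirm $t$. Hence $t\notin\mathrm{Th}(f)$, and Demon wins $\mathcal A[\mathrm{Th}(f)]$. ∎

**Theorem 6.5 (Hybrid games).** *The first-order formula $\Phi$ is monotone over $\mathfrak R$. If $2^{\aleph_0}$ is regular, there is no arena $\mathcal A$ with at most $2^{\aleph_0}$ positions such that Angel wins $\mathcal A[D]$ exactly for the $D$ satisfying $\Phi$. In that case $\Phi$ is equivalent to no formula $\langle\gamma\rangle X$ with $\gamma$ a hybrid game, and to no positive formula of the differential μ-calculus.*

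*Proof.* Monotonicity was shown above. Suppose such an arena exists. For a set $S$ of claims, let $D^S$ be the subset of $(0,1)\cup(1,2)\cup(2,3)$ whose three parts are $\mathbb N$, $\mathbb R\setminus\mathbb N$ and $\mathrm{cl}^{-1}[S]$. Then $D^S$ satisfies $\Phi$ iff $S$ is good.

Relabel each exit labeled $2+\iota(r)$ by $\mathrm{cl}(r)$. The winner at every other exit is independent of $S$, so make those exits ordinary positions won by that player. In the resulting arena Angel wins exactly for the good sets. Every $\mathrm{Th}(f)$ is good and no $\mathrm{Tw}(f)$ is, which contradicts Proposition 6.4.

The last claim follows from Lemma 3.5 and Proposition 3.2. ∎

The proof uses only the size of the arena and its Borel winning set. Under the same assumption, $\Phi$ therefore remains unplayable after adding arbitrary tests and transitions on finitely many real variables.

**Corollary 6.6 (Unprovability).** *Consider any calculus with finite, mechanically checkable derivations whose soundness over $\mathfrak R$ is provable in ZFC. It derives no equivalence $\Phi\leftrightarrow\langle\gamma\rangle X$ with $\gamma$ a hybrid game, and no equivalence of $\Phi$ with a positive formula.*

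*Proof.* Such a derivation would also be a derivation in Gödel's $L$, which satisfies ZFC and $2^{\aleph_0}=\aleph_1$. In $L$ the equivalence would be valid by soundness and invalid by Theorem 6.5. ∎

## 7 Related Work

The logics and the translations behind Proposition 3.2 are due to Abou El Wafa and Platzer [1], who later extended them to general atomic games [2]. When players may choose arbitrary sets of states, every monotone predicate transformer is a game [4]. The games here choose only finitely many numbers per move.

Monotone formulas have positive equivalents in first-order logic [20], in $L_{\omega_1\omega}$ [18] and in the propositional μ-calculus [7]. Dvorkin [9] studies the property for other modal logics. Dyck's theorem gives it for Borel subsets of Cantor space [14, §28], although it fails level by level [8]. The $\Sigma^1_1$ argument in Proposition 3.3 is classical. The μ-calculus over arithmetic was analyzed in terms of admissible ordinals by Lubarsky [19].

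On finite structures the property fails for first-order logic [3, 25], even on words [12, 16]. For LFP it fails by monotone circuit lower bounds [17, 22]. These failures do not transfer directly to $\mathfrak N$ or $\mathfrak R$, where one quantifier can guess any finite set.

The closest construction is Kuperberg's [16]. Accepting overfull inputs, decoding by anchors and hiding a shift in an unexplored interval are all adapted from it. His language has a positive fixpoint definition. Germs on the lexicographic continuum are what make the present example resist infinite plays.

Interleaving a Banach–Mazur game with another game, as in Section 4, follows Kechris [13]. The labeled trees of Section 5 resemble Steel's forcing conditions [24]. Representing upward closed sets by their minimal elements is the basic device of well-structured transition systems [11].

## 8 Conclusion

The equi-expressivity of first-order game logic and the first-order modal μ-calculus extends to positive operations on postconditions, but not to all monotone ones. This was proved outright over arithmetic and, for hybrid games, when $2^{\aleph_0}$ is regular. In both cases there is a modality that can be eliminated from formulas and yet cannot be replaced by a game. For singular $2^{\aleph_0}$, the hybrid counterexample is only shown to have no provably equivalent game.
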